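# Almost Always Good Turing: Sequential Estimation of Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orlitsky, Santhanam and Zhang showed that a distribution over an alphabet of any size can be estimated sequentially with attenuation one. We settle the corresponding question for quantum sources, where the measurement that produces one estimate damages the sample needed for the next. An estimator receives $n$ copies of an unknown $d$-dimensional state and announces an estimate after each. We compare its log loss with that of an oracle that knows the eigenvalues of the state and, at every step, performs the best collective measurement on undamaged copies. We show that the optimal attenuation is bounded by an absolute constant, and that it tends to one if and only if $|\log(d^2/n)|\to\infty$. The upper bounds are achieved by one explicit estimator, which measures blocks of copies separately, adds the outcomes, and discounts the eigenvalues of the sum by a quantum Good–Turing formula. The lower bound follows from an information–disturbance inequality. It holds even for estimators that know the eigenvalues and have unlimited quantum memory.

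## 1. Introduction

A neighboring laboratory sends you one photon every second, always prepared in the same unknown state. After each arrival you must describe the next photon as well as you can. When should you measure?

Measuring each photon on arrival is wasteful, because a joint measurement of many copies can reveal far more than separate ones [4, 12]. If you store the photons instead, your current estimate is stale. And once you have measured them jointly, you cannot include them intact in a larger measurement later.

A classical sample poses no such dilemma. There the difficulty is the size of the alphabet, which Good and Turing [6] addressed by discounting the observed symbols in favor of the unseen ones. Orlitsky, Santhanam and Zhang [15] evaluated such estimators by their *attenuation*, the per-symbol factor lost relative to a competitor that knows the distribution up to the names of its symbols. They constructed estimators whose attenuation tends to one, uniformly in the alphabet. The optimal rate was later found up to logarithms [1], and similar guarantees are known for a single prediction [8, 16].

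Quantum state estimation has mostly been studied for a single, final estimate. Keyl [11] introduced the basic collective measurement, and about $d^2$ copies are necessary and sufficient to learn a general state of dimension $d$ [7, 14]. Exactly optimal measurements are known for qubits under fidelity [2], and for pure states under the loss used here [10]. Closest to our problem are the results of Chen, Li and Liu [4], Pelecanos, Spilecki, Tang and Wright [17, 18], and Nayak and Zhou [13] on measuring a limited number of copies at a time. They concern worst-case sample complexity, up to constant or logarithmic factors. Our problem requires the optimal loss for each state, and a constant factor in the number of copies can already make the attenuation infinite. Their lower bounds also restrict the size of the measurements, while we impose no restriction.

To carry attenuation over, we replace the names of the symbols by the eigenvectors of the state. The *oracle* knows the eigenvalues and gets the best estimate that $t$ undamaged copies allow. The attenuation $A(n,d)$ is the exponential of the average excess log loss over this oracle during the first $n$ steps, for the best sequential estimator and the worst state. For classical sources, [15] gives $\log A=O(n^{-1/2})$ for every alphabet size.

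For quantum sources, writing $\alpha=n/d^2$, we prove

$$
c\min\{\alpha^{3/2},\alpha^{-1}\}-Cn^{-1/4}\ \le\ \log A(n,d)\ \le\
\begin{cases}C\alpha^{1/13},&\alpha\le1,\\ C\alpha^{-1}\log^2(e\alpha),&\alpha\ge1.\end{cases}
\tag{1}
$$

Consequently

$$
1<\limsup_{n\to\infty}\ \sup_d A(n,d)<\infty ,
$$

and along a sequence $d=d(n)$, the attenuation tends to one exactly when $|\log(d^2/n)|\to\infty$. The classical theorem thus survives in both low and very high dimensions, and fails precisely when $d$ is of order $\sqrt n$.

In Section 3 we bound the oracle's loss by the entropy of an explicit distribution. This distribution discounts each eigenvalue and spreads the removed mass uniformly.

In Section 4 we construct the estimator. We show that a natural family of collective measurements is additive: the sum of the outcomes on separate blocks is distributed as the outcome of one measurement on their union. Exact identities then describe where the next copy falls in the spectrum of this sum.

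In Section 5 we prove the lower bound. For states near the maximally mixed one, the information available in $t\le d^2$ copies grows as $t^{3/2}$, a fact also central to [4]. We show that an estimator that has extracted nearly all of it can afterwards increase its information only additively. The Hardy–Ramanujan bound, used in [15] to construct an estimator, serves here to pass from information to loss. Section 6 gives examples.

## 2. Definitions and preliminary results

Logarithms are natural, $d\ge2$, and $c,C$ denote positive absolute constants. We write $v_{\le j}=v_1+\dots+v_j$. For a Hermitian matrix, the same notation means the sum of its $j$ largest eigenvalues. The trace, Frobenius and operator norms are $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$. Entropy and relative entropy are $S$ and $D$.

**Sequential estimators** A source is a density matrix $\rho$ on $\mathbb C^d$, with spectrum $p_1\ge\dots\ge p_d$. After receiving its $t$th copy, a sequential estimator performs any quantum operation on everything it holds, records a classical outcome $y_t$, and announces a density matrix $\hat\rho_t$. The record $y^t$ is therefore the outcome of a measurement (POVM) $M$ on $t$ copies, and

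$$
\sum_{y_{t+1}}M(y^{t+1})=M(y^t)\otimes I. \tag{2}
$$

Sums over outcomes are integrals when the outcomes are continuous.

**Attenuation** The loss at time $t$ is

$$
H_t(\rho)=-\mathbb E\operatorname{tr}\rho\log\hat\rho_t=S(\rho)+\mathbb E\,D(\rho\|\hat\rho_t).
$$

Let $\rho=U\operatorname{diag}(p)U^*$ with $U$ Haar distributed. The oracle's loss $H_t^*(p)$ is the infimum of the average of $H_t(\rho)$ over all measurements of $t$ copies and all estimates. For a given measurement, the best estimate is the posterior mean $\sigma$ of $\rho$, and its average loss is $\mathbb E S(\sigma)$. Define

$$
\log A(n,d)=\inf\ \sup_\rho\ \frac1n\sum_{t=0}^{n-1}\bigl(H_t(\rho)-H_t^*(p)\bigr),
$$

where the infimum is over sequential estimators. Every term is nonnegative after averaging over $U$. The definition in [15] takes a worst case over sequences. We take expectations, since a quantum source has no sequence of outcomes until a measurement is chosen.

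**Young diagrams** We recall the standard facts of Schur–Weyl duality; see [14, 18]. We have

$$
(\mathbb C^d)^{\otimes t}=\bigoplus_\lambda\mathcal S_\lambda\otimes V_\lambda ,
$$

where $\lambda$ ranges over partitions of $t$ with $\ell(\lambda)\le d$ rows. Permutations act on $\mathcal S_\lambda$ and unitaries on $V_\lambda$. Measuring $\lambda$ on $\rho^{\otimes t}$ returns it with probability $\dim\mathcal S_\lambda\cdot s_\lambda(p)$, where $s_\lambda$ is the Schur polynomial. All weights of $V_\lambda$ are majorized by $\lambda$. Let $v_\lambda$ be a unit highest-weight vector.

Let $X_l$ be the sum of the transpositions of copy $l$ with the earlier copies, and put $X=X_{t+1}$. Let $E_{ab}$ be the Lie algebra action on $V_\lambda$ of the matrix unit $e_{ab}$. Then $V_\lambda\otimes\mathbb C^d=\bigoplus_iV_{\lambda+i}$, summed over the rows $i$ to which a box can be added. On this space,

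$$
X=\sum_{a,b}E_{ab}\otimes e_{ba}=\sum_ix_i\Pi_i,\qquad x_i=\lambda_i-i+1,
$$

where $\Pi_i$ projects onto $V_{\lambda+i}$. For $i\le j$, set

$$
g_i^{(j)}=\prod_{l\le j,\ l\ne i}\Bigl(1+\frac1{x_i-x_l}\Bigr).
$$

Weyl's dimension formula gives $\operatorname{tr}_2\Pi_i=g_i^{(d)}I$.

The next copy adds a box to row $i$ with probability $P_i=s_{\lambda+i}(p)/s_\lambda(p)$. The Haar average $\Omega_t$ of $\rho^{\otimes t}$ equals the scalar $s_\lambda(p)/\dim V_\lambda$ on the summand $\lambda$. Hence the oracle loses nothing by measuring $\lambda$ first. Given $\lambda$ and any further outcome, the posterior mean is

$$
\sigma=\operatorname{tr}_1[(\omega\otimes I)h]=\sum_iP_i\tau_i,\qquad
h=\sum_i\frac{P_i}{g_i^{(d)}}\Pi_i. \tag{3}
$$

Here $\omega$ is the normalized POVM element reduced to $V_\lambda$, and the $\tau_i=\operatorname{tr}_1[(\omega\otimes I)\Pi_i]/g_i^{(d)}$ are density matrices.

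**Gaussian moments** Let $\gamma_R$ be the standard complex Gaussian measure on $d\times R$ matrices. The formulas of Wick and Jucys give

$$
\int(YY^*)^{\otimes t}\gamma_R(dY)=\Gamma_R:=\prod_{l=1}^t(R+X_l). \tag{4}
$$

On the summand $\lambda$, this is the scalar $\prod_{(i,j)\in\lambda}(R+j-i)$. It is positive if $\ell(\lambda)\le R$ and zero otherwise.

**Preliminary bounds** For $t\ge1$, the diagram measured on $\rho^{\otimes t}$ satisfies

$$
\Pr(\ell(\lambda)>R)\le e^{-R}\ \text{ for integers }R\ge5\sqrt t,\qquad \mathbb E\,\ell(\lambda)\le7\sqrt t, \tag{5}
$$

$$
\mathbb E\sum_{i\le j}|\lambda_i-tp_i|\le5j\sqrt t, \tag{6}
$$

$$
\Pr(\lambda_{\le j}\ge\mathbb E\lambda_{\le j}+u)\le\exp\Bigl(-\frac{u^2}{2\mathbb E\lambda_{\le j}+2u/3}\Bigr)\quad(u\ge0), \tag{7}
$$

$$
Z_j:=P_{\le j}-p_{\le j}\ge0,\qquad\mathbb EZ_j\le5j/\sqrt t. \tag{8}
$$

Bound (6) is the truncated spectrum estimation theorem of O'Donnell and Wright [14]. For the others, recall that the growing diagram is distributed as the RSK shape of an i.i.d. word drawn from $p$, under any ordering of the letters.

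The number of rows is the length of the longest strictly decreasing subsequence. It exceeds $R$ with probability at most $\binom t{R+1}/(R+1)!$, which gives (5).

By Greene's theorem, $\lambda_{\le j}$ is the largest size of a union of $j$ nondecreasing subsequences. It is thus a configuration function, and (7) is the inequality of [3] for such functions.

If the $j$ likeliest letters are ordered last, inserting one of them adds a box within the first $j$ rows. Hence $Z_j\ge0$. Finally, standard tableaux of the same shape are equally likely. If box $l$ lies below row $j$ and box $l+1$ does not, the two can be exchanged. So the probability that box $l$ lies in the first $j$ rows is nonincreasing in $l$. Therefore $\mathbb EP_{\le j}\le\mathbb E\lambda_{\le j}/t$, and (6) gives (8).

## 3. The oracle's loss

We first bound what an arbitrary measurement can achieve, and then turn the bound into a formula.

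### 3.1. A bound on the posterior mean

**Lemma 1** For every $\omega$, the matrix (3) satisfies $\sigma_{\le j}\le\sum_{i\le j}P_i\,g_i^{(j)}/g_i^{(d)}$.

**Proof** Sra [19] proved that $s_\nu(p)/\dim V_\nu$ is nondecreasing in $\nu$ under majorization, for nonnegative $p$. Thus $h_i=P_i/g_i^{(d)}$ is a nondecreasing function of $x_i$. We prove $\sigma_{\le j}\le\sum_{i\le j}h_ig_i^{(j)}$ for all such $h$. By continuity, we may assume that $h$ is strictly increasing.

Let $F(B)=\operatorname{tr}_2[h(I\otimes B)]$, so that $h=\sum F(e_{ab})\otimes e_{ba}$. Let $Q=\sum_{a\le j}e_{aa}$. Unitary invariance of $h$ shows that $\sigma_{\le j}$ is at most the top eigenvalue $\theta$ of $F(Q)$, and that

$$
[F(Q),E_{ab}]=F([Q,e_{ab}]).
$$

Let $T$ project onto the top eigenspace. It commutes with $E_{ab}$ when $a,b\le j$ or $a,b>j$. For $a\le j<b$ we have $(F(Q)-\theta)E_{ab}T=F(e_{ab})T$. With $K=T\otimes Q$,

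$$
(I-K)XK=\sum_{a\le j<b}E_{ab}T\otimes e_{ba}.
$$

It follows that

$$
\begin{aligned}
0&\ge\sum_{a\le j<b}\operatorname{tr}\bigl[TE_{ba}(F(Q)-\theta)E_{ab}T\bigr]
=\operatorname{tr}[KX(I-K)h]\\
&=\frac12\sum_{i,l}\|\Pi_iK\Pi_l\|_2^2\,(x_i-x_l)(h_i-h_l).
\end{aligned}
$$

Every term of the last sum is nonnegative, so $K$ commutes with $X$. Hence $E_{ab}T=0$ for $a\le j<b$. The range of $T$ is then invariant under all raising operators, and so contains $v_\lambda$.

Let $V'$ be the $U(j)$-module generated by $v_\lambda$. The space $V'\otimes\mathbb C^j$ is invariant under $X$, which acts there as it does in dimension $j$. Therefore $\theta=\langle v_\lambda,F(Q)v_\lambda\rangle=\sum_{i\le j}h_ig_i^{(j)}$. □

### 3.2. A Good–Turing formula

For a sample size $m\ge1$, define

$$
\kappa=\frac d{\sqrt m},\quad L_a=mp_a,\quad\beta_a=\frac{L_a}{L_a+d},\quad
w=\sum_ap_a(1-\beta_a),\quad q_a=p_a\beta_a+\frac wd. \tag{9}
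$$

The distribution $q$ retains a fraction $\beta_a$ of each eigenvalue. The remainder $w$ plays the part of the missing mass.

**Theorem 1** If $\kappa\ge1$ and $m\le t\le m(1+2/\kappa)$, then

$$
H_t^*(p)\ge S(q)-C\kappa^{-1/3}\log(2\kappa).
$$

**Proof** Fix a measurement that includes $\lambda$. We first show that

$$
\Delta:=\max_j(\sigma_{\le j}-q_{\le j})_+\quad\text{satisfies}\quad\mathbb E\Delta\le C\kappa^{-1/3}. \tag{10}
$$

Put $J=\max(j,\ell(\lambda))$ and $b_i=\lambda_i/(\lambda_i+d)$. For an addable row $i\le j$,

$$
\frac{g_i^{(j)}}{g_i^{(d)}}=\prod_{l>j}\frac{x_i-x_l}{x_i-x_l+1}\le\frac{x_i+J}{x_i+d}\le\frac Jd+\Bigl(1-\frac Jd\Bigr)b_i,
$$

because the factors with $l>J$ telescope. Lemma 1 gives

$$
\sigma_{\le j}\le\frac{\ell(\lambda)}d+\frac jd+\Bigl(1-\frac jd\Bigr)\sum_{i\le j}P_ib_i.
$$

Since $\sum_{i>j}p_i\beta_i\le m/(jd)$, we also have

$$
q_{\le j}\ge\frac jd+\Bigl(1-\frac jd\Bigr)\sum_{i\le j}p_i\beta_i-\kappa^{-2}.
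$$

Let $j_0=\lfloor\sqrt t\,\kappa^{-2/3}\rfloor$. For $i>j_0$ we have $b_i\le t/(id)\le2\kappa^{-1/3}$. Moreover, $b_i$ is nonincreasing and $p_i|b_i-\beta_i|\le|\lambda_i-L_i|/m$. Summation by parts yields, for every $j$,

$$
\sum_{i\le j}(P_ib_i-p_i\beta_i)\le\max_{i\le j_0}Z_i+\frac1m\sum_{i\le j_0}|\lambda_i-L_i|+4\kappa^{-1/3},
$$

where an empty maximum is zero. The middle term has mean at most $C\kappa^{-2/3}$ by (6).

For the maximum, group the indices by the value of $\lfloor\kappa^{1/3}p_{\le i}\rfloor$. There are at most $2\kappa^{1/3}$ groups. Within a group whose last index is $i^*$, we have $Z_i\le Z_{i^*}+\kappa^{-1/3}$. By (8), $Z_{i^*}$ is nonnegative and has mean at most $5\kappa^{-2/3}$. Together with (5), this proves (10).

Now let $\sigma_a$ be the ordered eigenvalues of $\sigma$. Put $u_0=1/(\kappa d)$ and $\tilde\sigma_a=\max(\sigma_a,u_0)$. Let $j(u)\le1/u$ count the eigenvalues above $u$. Then

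$$
-S(\sigma)\le\sum_a\sigma_a\log\tilde\sigma_a
=\sum_aq_a\log\tilde\sigma_a+\int_{u_0}^\infty\bigl(\sigma_{\le j(u)}-q_{\le j(u)}\bigr)\frac{du}u.
$$

The first term on the right is at most $-S(q)+1/\kappa$, because $\sum\tilde\sigma_a\le1+1/\kappa$.

As $\sigma$ is an average of conjugates of $\rho$, we have $\sigma_{\le j}\le p_{\le j}\le q_{\le j}+jd/m$. The difference inside the integral is therefore at most $\min(\Delta,d/(mu))$. Splitting the integral at $u=\kappa d/m$ bounds it by $4\Delta\log\kappa+1/\kappa$. Take expectations and apply (10). □

## 4. A bounded-attenuation estimator

### 4.1. Measurements that add

The *Wishart measurement of order $R$* on $k$ copies reports failure if $\ell(\lambda)>R$. On the other summands it returns a $d\times R$ matrix $Y$, according to

$$
M(dY)=\Gamma_R^{-1}(YY^*)^{\otimes k}\gamma_R(dY).
$$

This is a measurement by (4). It is a Gaussian form of the pretty good measurements studied in [7, 17]. We use only $W=YY^*$. We say that a state *has at most $R$ rows* if it is supported on the summands with $\ell(\lambda)\le R$.

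**Theorem 2** Let $\omega_1,\omega_2$ have at most $R_1,R_2$ rows. Measure them separately, with orders $R_1,R_2$, obtaining $W_1,W_2$. Then $W_1+W_2$ is distributed as the outcome $W$ of the order-$(R_1+R_2)$ measurement on $\omega_1\otimes\omega_2$.

**Proof** If a state $\omega$ of $k$ copies has at most $R$ rows, a Gaussian change of variables in (4) gives, for $T\succeq0$,

$$
\mathbb Ee^{-\operatorname{tr}TW}=\det(I+T)^{-R}\operatorname{tr}\bigl[\omega\,((I+T)^{-1})^{\otimes k}\bigr].
$$

By the Littlewood–Richardson rule, $\omega_1\otimes\omega_2$ has at most $R_1+R_2$ rows. The two Laplace transforms therefore agree. □

The next lemma locates an additional copy in the spectrum of $W$.

**Lemma 2** Apply the order-$R$ measurement, $R<d$, to a state $\omega$ of $m$ copies with at most $R$ rows. For each unit vector $u$ there are random variables $(x,z)$ such that $x$ has the law of $X=X_{m+1}$ in the state $\omega\otimes uu^*$, $\mathbb Ef(z)=\mathbb E\langle u,f(W)u\rangle$ for all measurable $f\ge0$, and

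$$
\Pr(z>0\mid x)=\frac{R+x}{d+x},\qquad
\mathbb E\bigl[(z-d-x)^21_{z>0}\mid x\bigr]=R(R+x).
$$

**Proof** Let $\mathcal M(f)=\int M(dY)\otimes f(W)$. This operator commutes with all $U^{\otimes(m+1)}$, so it is a combination of permutations. It also commutes with permutations of the first $m$ copies. Hence it commutes with $X$, which is the sum of all transpositions of $m+1$ copies minus that of the first $m$. Joint measurement defines $(x,z)$.

It suffices to show that, on the summands where the first $m$ copies have at most $R$ rows,

$$
\mathcal M(z)=R+X,\qquad\mathcal M(z^2)=(R+X)(R+d+X),\qquad\mathcal M(1_{z>0})=\frac{R+X}{d+X}.
$$

The first identity follows from (4).

For the second, let $\mathsf s$ exchange copies $m+1$ and $m+2$. Then $W^{\otimes m}\otimes W^2=\operatorname{tr}_{m+2}[W^{\otimes(m+2)}\mathsf s]$. Apply (4), together with $X_{m+2}\mathsf s=\mathsf sX+I$ and $\operatorname{tr}_{m+2}\mathsf s=I$.

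For the third, let $Q$ project onto the range of $W$. Under $\gamma_R$ and given $Q$, the restriction of $W$ to its range is an $R\times R$ Wishart matrix with $d$ degrees of freedom. So $\mathbb E[W^{\otimes l}\mid Q]=\Gamma_dQ^{\otimes l}$ for every $l$. Taking $l=m+1$ gives

$$
\mathbb EQ^{\otimes(m+1)}=\prod_{i\le m+1}\frac{R+X_i}{d+X_i}.
$$

Taking $l=m$ then gives $\mathbb E[W^{\otimes m}\otimes Q]=(\Gamma_R\otimes I)(R+X)/(d+X)$. □

### 4.2. The quantum Good–Turing estimator

Divide $m$ copies into blocks of sizes $k_b$, and measure block $b$ with order $R_b\ge5\sqrt{k_b}$. Let $W$ be the sum of the outcomes. Put

$$
R=\sum_bR_b,\qquad\eta=(R/d)^{1/3},\qquad
\phi(z)=\frac{(z-d)_+^2}{mz},\qquad\Phi=\phi\Bigl(\frac W{1+\eta}\Bigr),
$$

with $\phi(0)=0$. The estimate is

$$
\hat\rho=\frac1{1+\eta}\Bigl(\Phi+(1+\eta-\operatorname{tr}\Phi)\frac Id\Bigr). \tag{11}
$$

If a block fails or $\operatorname{tr}\Phi>1$, the estimate is $I/d$.

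**Theorem 3** There is an absolute $\eta_0>0$ such that, if $\eta\le\eta_0$ and $\sum_be^{-R_b}\le1/d$, then for every $\rho$,

$$
-\mathbb E\operatorname{tr}\rho\log\hat\rho\le S(q)+C\eta\log\kappa.
$$

**Proof** Note that $5\sqrt m\le R=\eta^3d$. In particular, $\eta\ge\kappa^{-1/3}\ge d^{-1/3}$. The loss never exceeds $\log(2d/\eta)$, so an event of probability $C/d$ contributes at most $C\eta$.

By (5), we may therefore condition on the success of all blocks. By Theorem 2, $W$ is then distributed as the outcome of a single order-$R$ measurement on a state $\omega\preceq2\rho^{\otimes m}$ with at most $R$ rows. We analyze this measurement in two steps.

*Enough mass is reserved.* We claim that, except with probability $Ce^{-c\eta^2d}\le C/d$,

$$
W_{\le j}\le(1+\eta)(jd+L_{\le j})\quad\text{for all }j. \tag{12}
$$

It is enough to consider $j\le R$. Put $B_j=(1+\eta/4)(jd+L_{\le j})$. By (6) and (7), $jd+\lambda_{\le j}\le B_j$ except with probability $2e^{-c\eta^2jd}$.

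Averaging over left multiplication by unitaries shows that, given $\lambda$, the matrix $Y^*Y$ has the same law as under the measure proportional to $s_\lambda(Y^*Y)\gamma_R(dY)$. For an $R\times j$ isometry $V$ and $0<\theta<1$, a change of variables gives

$$
\mathbb E\bigl[e^{\theta\|YV\|_2^2}\mid\lambda\bigr]
=(1-\theta)^{-jd}\,\frac{s_\lambda((I-\theta VV^*)^{-1})}{s_\lambda(I_R)}
\le(1-\theta)^{-jd-\lambda_{\le j}}.
$$

When $jd+\lambda_{\le j}\le B_j$, Chernoff's bound thus gives $\|YV\|_2^2\le(1+\eta/4)B_j$, except with probability $e^{-c\eta^2jd}$.

The isometries have an $\eta/10$-net in operator norm of size at most $(1+20/\eta)^{2Rj}$. The maximum of $\|YV\|_2^2$ over this net is at least $(1-\eta/10)^2W_{\le j}$. Since $R=\eta^3d$ and $\eta$ is small, a union bound over the nets and over $j$ proves (12).

The function $\phi$ is convex and nondecreasing, and $\phi(d+L_a)=p_a\beta_a$. So the weak majorization (12) implies $\operatorname{tr}\Phi\le1-w$. With $w'=w+\eta$, it follows that

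$$
-\log\hat\rho\preceq\eta I+\psi(W),\qquad
\psi(z)=-\log\Bigl(\phi\Bigl(\frac z{1+\eta}\Bigr)+\frac{w'}d\Bigr). \tag{13}
$$

*Each eigenvector receives its share.* Apply Lemma 2 to an eigenvector $u_a$ of $\rho$, and write $L=L_a$, $\beta=\beta_a$. In the state $\rho^{\otimes m}\otimes u_au_a^*$, the operator $X$ has mean $L$ and variance $m(1-p_a^2)$. Hence $\mathbb E(x-L)^2\le2m$ under $\omega$. Since $x\ge-R$, the lemma gives

$$
\Pr(z>0)\ge\beta-\frac{\sqrt{2m}}{d+L},\qquad
\mathbb E\bigl[(z-d-L)^21_{z>0}\bigr]\le CR(R+L).
$$

By Chebyshev's inequality,

$$
\Pr\bigl(z\ge(1-\eta)(d+L)\bigr)\ge\beta-\frac{C\eta d}{d+L}. \tag{14}
$$

Let

$$
G=\log(1+dp_a\beta/w')\le C\log\kappa+\log(1+L/d).
$$

Set $G'=(G-8\eta/\beta)_+$ if $\beta\ge4\eta$, and $G'=0$ otherwise. In the second case $L\le d$. So in both cases $\beta G'\ge\beta G-C\eta\log\kappa$.

If $\beta\ge4\eta$, then on the event in (14) we have $\phi(z/(1+\eta))\ge p_a\beta(1-2\eta/\beta)^2$. Therefore, in both cases,

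$$
\psi(z)\le\log(d/w')-G'\,1_{z\ge(1-\eta)(d+L)}.
$$

By (14), the right side has mean at most

$$
\log\frac d{w'}-\beta G+C\eta\log\kappa
\ \le\ \beta\log\frac1{q_a}+(1-\beta)\log\frac dw+C\eta\log\kappa.
$$

It is also bounded below by $-1$, so restricting it to the event (12) raises its mean by at most $C/d$. Summing with weights $p_a$ and using (13), we obtain

$$
-\mathbb E\operatorname{tr}\rho\log\hat\rho\le\sum_ap_a\beta_a\log\frac1{q_a}+w\log\frac dw+C\eta\log\kappa.
$$

Finally, $\sqrt{dq_a}\le\sqrt w+p_a\sqrt m$. By concavity of the logarithm,

$$
\frac wd\sum_a\log\frac1{q_a}\ge w\log d-2w\log\Bigl(\sqrt w+\frac1\kappa\Bigr)\ge w\log\frac dw-\frac2\kappa.
$$

The last two displays prove the theorem. □

Theorems 1 and 3 also say how little entanglement is needed. If $k=\lceil(1+m/d)^2\log^7d\rceil\le m$, then separate measurements on blocks of at most $k$ copies come within $o(1)$ of the oracle as $d\to\infty$, uniformly over all states.

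### 4.3. An add-constant estimator

When copies are plentiful, a simpler rule suffices. Measure $k$ copies with order $d$, which never fails, and normalize $W+dI$ to have trace one.

**Theorem 4** For every $\rho$, this estimate satisfies

$$
\mathbb E\,D(\rho\|\hat\rho)\le\frac{d^2}k\Bigl(2+\log\Bigl(1+\frac k{d^2}\Bigr)\Bigr).
$$

**Proof** View $\rho^{\otimes k}$ as a random string of eigenvectors. Fix $u_a$ with $L=kp_a>0$, and let $\nu$ be the number of its occurrences. These copies have at most one row, and the others have at most $d-1$.

By Theorem 2, we may write $W=yy^*+W'$, where $W'\succeq0$ and $y$ has law proportional to $|\langle u_a,y\rangle|^{2\nu}\gamma_1(dy)$. Given $\nu$, the variable $\|y\|^2$ is gamma distributed with shape $\nu+d$. It is independent of $|\langle u_a,y\rangle|^2/\|y\|^2$, whose mean is $(\nu+1)/(\nu+d)$. Also,

$$
\mathbb E\log(d+\|y\|^2)\ge\log\bigl(d+e^{\mathbb E\log\|y\|^2}\bigr)\ge\log(\nu+d).
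$$

Put $v=d/(\nu+d)$. Operator monotonicity of the logarithm gives

$$
\mathbb E\bigl[\langle u_a,\log(W+dI)u_a\rangle\mid\nu\bigr]\ge\log(d/v)-v\log(1+1/v).
$$

The right side is convex and decreasing in $v$, and $\mathbb Ev\le d/L$ because $\nu$ is binomial. Its mean is therefore at least $\log L-(d/L)\log(1+L/d)$. Since $\mathbb E\operatorname{tr}(W+dI)=k+2d^2$,

$$
\mathbb E\,D(\rho\|\hat\rho)\le\log\Bigl(1+\frac{2d^2}k\Bigr)+\frac dk\sum_a\log\Bigl(1+\frac{kp_a}d\Bigr).
$$

Concavity completes the proof. □

### 4.4. The sequential estimator

End the blocks at times

$$
t_1=\lceil d^{3/4}\rceil,\qquad t_{b+1}=t_b+\min\bigl(t_b,\lceil t_b^{3/2}/d\rceil\bigr),
$$

and measure each block when it is complete. Let $\kappa_0$ be a large absolute constant. A block that ends before time $d^2/\kappa_0^2$ is *early*, and is measured with order $\lceil5\sqrt k\rceil$, where $k$ is its size. Other blocks are measured with order $d$.

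Before time $t_1$, announce $I/d$. While all completed blocks are early, apply (11) to all of them. Afterwards, apply the add-constant rule to the last completed block. The estimator uses neither $n$ nor any information about $\rho$.

**Theorem 5** For all $d$, $\rho$ and $t$, this estimator satisfies

$$
H_t(\rho)-H_t^*(p)\le
\begin{cases}C(t/d^2)^{1/13},&t\le d^2,\\ C(d^2/t)\log(et/d^2),&t\ge d^2.\end{cases}
$$

**Proof** At $t=0$ the difference is zero. For $1\le t<t_1$, use Theorem 1 with $m=t$. Concavity of entropy gives

$$
\log d-S(q)\le(1-w)\log d\le\frac td\log d\le d^{-1/4}\log d,
$$

which is at most $C(t/d^2)^{1/13}$.

Suppose next that the last completed block is early and ends at time $m$. Then $t-m\le2m/\kappa$, so Theorem 1 applies. Every completed block has size at least $d^{1/8}$, and $d\ge\kappa_0$, so $\sum e^{-R_b}\le1/d$. A block of size $k=t_{b+1}-t_b$, with $b\ge1$, satisfies

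$$
\sqrt k\le k\sqrt d\,t_b^{-3/4}\le2\sqrt d\int_{t_b}^{t_{b+1}}u^{-3/4}du.
$$

Summing, and including the first block, gives $R\le Cd/\sqrt\kappa$. Hence $\eta\le C\kappa^{-1/6}\le\eta_0$. By Theorems 1 and 3, the excess loss is at most $C\kappa^{-1/6}\log\kappa\le C(t/d^2)^{1/13}$.

In the remaining case, $t\ge d^2/\kappa_0^2$ and the last completed block has size at least $t/(6\kappa_0)$. Apply Theorem 4 and $H_t^*(p)\ge S(\rho)$. □

Averaging over $t<n$ gives the upper bounds in (1).

## 5. A lower bound on attenuation

We now show that the loss at $d\asymp\sqrt n$ cannot be avoided.

**Theorem 6** Let $N=\min(n,d^2)$. There is a spectrum $p$ such that every sequential estimator, even one that knows $p$, satisfies

$$
\sum_{t<n}\Bigl(\int H_t(U\operatorname{diag}(p)U^*)\,dU-H_t^*(p)\Bigr)\ge c\,\frac{N^{5/2}}{d^3}-CN^{3/4}.
$$

### 5.1. Information and disturbance

Fix $\rho$ and a sequential estimator. Associate with its record the state

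$$
\omega^t=\frac{(\rho^{1/2})^{\otimes t}M(y^t)(\rho^{1/2})^{\otimes t}}{\Pr(y^t)},
$$

and let $\omega_l^t$ be the marginal of this state on copy $l$. Define

$$
\mu_t=\sum_{l\le t}(\omega^t_l-\rho),\qquad f(t)=\mathbb E\|\mu_t\|_2^2,\qquad
\Lambda(t)=\mathbb E\sum_i\lambda_i^2-t^2\operatorname{tr}\rho^2,
$$

where $\lambda$ is measured on $\rho^{\otimes t}$. We regard $f(t)$ as the information extracted by time $t$, and $\Lambda(t)$ as the information available.

**Lemma 3** For all $t$ and $k$, the deficit $\delta(t)=\Lambda(t)-f(t)$ is nonnegative, and

$$
f(t+k)-f(t)\le\bigl(\sqrt{\delta(t)}+\sqrt{\Lambda(k)}\bigr)^2\le2\delta(t)+2\Lambda(k).
$$

**Proof** The sum of the marginals of a state depends only on its diagonal blocks in the Schur–Weyl decomposition. For a state in the summand $\lambda$, this sum has spectrum majorized by $\lambda$. By convexity, any random state $\omega$ with mean $\rho^{\otimes t}$ therefore satisfies

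$$
\mathbb E\Bigl\|\sum_l(\omega_l-\rho)\Bigr\|_2^2\le\Lambda(t). \tag{15}
$$

In particular, $\delta(t)\ge0$.

By (2), $\mathbb E[\omega^{t+k}\mid y^t]=\omega^t\otimes\rho^{\otimes k}$. Split $\mu_{t+k}=\mu'+\mu''$ into the contributions of the first $t$ and the last $k$ copies. Their conditional means given $y^t$ are $\mu_t$ and $0$. Applying (15) to each group of copies gives

$$
\mathbb E\|\mu'-\mu_t\|_2^2=\mathbb E\|\mu'\|_2^2-f(t)\le\delta(t),\qquad\mathbb E\|\mu''\|_2^2\le\Lambda(k).
$$

Since $f(t+k)-f(t)=\mathbb E\|\mu'-\mu_t+\mu''\|_2^2$, the triangle inequality proves the lemma. □

**Lemma 4** We always have $\Lambda(t)\le7t^{3/2}$. If $d\ge300$, $\operatorname{tr}\rho^2\le2/d$ and $t\le d^2$, then $\Lambda(t)\ge t^{3/2}/100$.

**Proof** Let $t\ge1$. Summing over the boxes $(i,j)$ of $\lambda$, put $a=\sum(2i-1)$ and $b=\sum(2j-1)=\sum_i\lambda_i^2$. The sum of all transpositions acts as $(b-a)/2$, so $\mathbb E(b-a)=t(t-1)\operatorname{tr}\rho^2$. Thus

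$$
\Lambda(t)=\mathbb Ea-t\operatorname{tr}\rho^2.
$$

Now $a$ is the sum of the squared column lengths, so $a\le t\,\ell(\lambda)$. The upper bound follows from (5).

By Markov's inequality, at least $t/3$ boxes have both $i\le3a/t$ and $j\le3b/t$. Hence $ab\ge t^3/27$, and so $\mathbb Ea\cdot\mathbb Eb\ge t^3/27$. As $\mathbb Eb\le\mathbb Ea+2t^{3/2}$, this forces $\mathbb Ea\ge t^{3/2}/60$. Subtracting $2t/d$ gives the lower bound. □

Under the hypotheses of Lemma 4 on $d$ and $\rho$, the deficit cannot always be small. Let $K=10^7$, assume $N>K$, and put $k=\lfloor N/(K+1)\rfloor$. For $0\le s<k$, apply Lemma 3 along $s,s+k,\dots,s+Kk$. This gives

$$
\frac{(Kk)^{3/2}}{100}\le\Lambda(s+Kk)\le2\sum_{b=0}^K\delta(s+bk)+21Kk^{3/2}.
$$

The sum of these deficits is therefore at least $k^{3/2}$. Summing over $s$,

$$
\sum_{t<N}\delta(t)\ge c_1N^{5/2} \tag{16}
$$

for an absolute constant $c_1>0$.

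### 5.2. From information to loss

**Proof of Theorem 6** Every term of the sum is nonnegative, so it suffices to treat $t<N$. By increasing $C$, we may assume $N>K$, and hence $d\ge300$. Let $\varepsilon>0$ be a small absolute constant, chosen at the end. The constants $C$ below do not depend on it.

*Choice of the spectrum.* Let $Y$ be a $d\times r$ complex Gaussian matrix with $r=\lceil Cd/\varepsilon^2\rceil$, and consider the random spectrum $p$ of $YY^*/\operatorname{tr}YY^*$. The singular values of $Y$ lie within $C\sqrt d$ of $\sqrt r$ with probability at least $3/4$ [20]. With that probability,

$$
|dp_a-1|\le\varepsilon\quad\text{for all }a. \tag{17}
$$

The normalized matrix is independent of the trace. By (4), its $t$th tensor power has mean $\Gamma_r/\prod_{l=0}^{t-1}(rd+l)$. Under this mixture, the diagram grows with probabilities

$$
P_i'=g_i^{(d)}\,\frac{r+x_i}{rd+t}.
$$

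For fixed $p$, let $e_t=\mathbb E\,D(P\|P')$ at time $t$. By the chain rule, the average of $\sum_{t<N}e_t$ over $p$ is the mutual information between $p$ and the growth of the diagram up to time $N$. Given the final diagram, this growth is uniform and independent of $p$. The mutual information is thus at most the logarithm of the number of partitions of $N$, which is at most $\pi\sqrt{2N/3}$ [9].

By Markov's inequality, we can fix a spectrum satisfying (17) and $\sum_{t<N}e_t\le6\sqrt N$. For this spectrum,

$$
\sum_{t<N}\sqrt{e_t}\le CN^{3/4}. \tag{18}
$$

From now on $\rho$ is a Haar-random conjugate of $\operatorname{diag}(p)$, and $f$ and $\delta$ are averaged over $\rho$. Inequality (16) still holds.

*A linear approximation.* Take any measurement of $t<N$ copies, with outcome $y$ and posterior mean $\sigma$. Then $\sigma$ is the average of (3) over $\lambda$ given $y$. Define $\sigma'$ by replacing $P$ with $P'$ in that average. Pinsker's inequality gives

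$$
\mathbb E\|\sigma-\sigma'\|_1^2\le2e_t. \tag{19}
$$

By the form of $P'$,

$$
(rd+t)\sigma'=\frac{\operatorname{tr}_{1,\dots,t}\bigl[(M(y)\Omega_t\otimes I)(r+X)\bigr]}{\Pr(y)}. \tag{20}
$$

Put $\xi=\sigma-I/d$. By (17), $\|d\xi\|_\infty\le\varepsilon$, so Taylor's theorem gives

$$
\frac{d\|\xi\|_2^2}{2(1+\varepsilon)}\le\log d-S(\sigma)\le\frac{d\|\xi\|_2^2}{2(1-\varepsilon)}. \tag{21}
$$

*The sequential estimator.* For any operator $B$ on $t$ copies, $\operatorname{tr}_{1,\dots,t}[(B\otimes I)X]$ is the sum of its one-copy partial traces. For $B=M(y)\rho^{\otimes t}$, these are $\Pr(y\mid\rho)\,\rho^{-1/2}\omega_l^t\rho^{1/2}$. Hence (20) becomes

$$
(rd+t)\sigma'=rI+t\sigma+\zeta,\qquad\zeta=\mathbb E[\rho^{-1/2}\mu_t\rho^{1/2}\mid y].
$$

By (17), $\mathbb E\|\zeta\|_2^2\le(1+C\varepsilon)f(t)$. Rearranging,

$$
rd\,\xi=\zeta+(rd+t)(\sigma-\sigma').
$$

Take the inner product with $\xi/r$, and use $t\le rd$ and the arithmetic–geometric mean inequality. This yields

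$$
\frac d2\|\xi\|_2^2\le\frac{\|\zeta\|_2^2}{2r^2d}+2\varepsilon\|\sigma-\sigma'\|_1.
$$

By (19) and (21), the estimator's average loss satisfies

$$
\log d-\int H_t\,dU\le(1+C\varepsilon)\frac{f(t)}{2r^2d}+C\sqrt{e_t}. \tag{22}
$$

*The oracle.* Let the oracle use Keyl's measurement [11], whose elements on $V_\lambda$ are proportional to the projectors onto the unitary rotations of $v_\lambda$. By (20), $\sigma'$ then has eigenvalues $(r+\lambda_a)/(rd+t)$. Thus $\xi'=\sigma'-I/d$ satisfies

$$
\mathbb E\|\xi'\|_2^2=\frac{\mathbb E\sum_a\lambda_a^2-t^2/d}{(rd+t)^2}\ge\frac{\Lambda(t)}{(rd+t)^2},\qquad
\|d\xi'\|_\infty\le\frac{\lambda_1}r.
$$

Bounds (6) and (7) give $\mathbb E\lambda_1^2\le Cd^2$. Moreover,

$$
\frac d2\|\xi\|_2^2\ge\frac d2\|\xi'\|_2^2-\|d\xi'\|_\infty\|\sigma-\sigma'\|_1.
$$

Using (19), (21), the Cauchy–Schwarz inequality and $t\le\varepsilon rd$, we obtain

$$
\log d-H_t^*(p)\ge(1-C\varepsilon)\frac{\Lambda(t)}{2r^2d}-C\sqrt{e_t}. \tag{23}
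$$

Subtract (22) from (23) and sum over $t<N$. By (16), (18) and Lemma 4, the total excess loss is at least

$$
\frac{(c_1-C\varepsilon)N^{5/2}}{2r^2d}-CN^{3/4}.
$$

Choose $\varepsilon$ so that $C\varepsilon\le c_1/2$. Then $r$ is at most a constant multiple of $d$, and the theorem follows. □

Dividing by $n$ gives the lower bound in (1).

## 6. Examples

For a pure state, (9) assigns probability $(m+1)/(m+d)$ to one direction and $1/(m+d)$ to each of the others. A constant classical source is recognized almost at once, but its quantum counterpart still has missing mass one half after $d$ copies.

This example explains the short blocks of Section 4.4. Take $d=n$, with $n$ a power of two, and suppose that an estimator measures only at times that are powers of two. For $3n/4\le t<n$ it has used at most $n/2$ copies, so its average loss is at least $\frac23\log n-O(1)$ by Theorem 1. The oracle's loss is at most $\frac47\log n+O(1)$ by Theorem 3. Every such estimator has infinite attenuation, whatever measurements it performs.

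Next let $\rho$ be uniform on a subspace of dimension $r=o(d)$, and let $m=rd$. Half of the mass is missing, and the optimal loss is $\frac12\log(rd)+\log2+o(1)$. For a source with larger eigenvalues, $mp_a\gg d$, the retained mass $p_a\beta_a$ is approximately $p_a-d/m$. Every well-observed direction gives up about the same amount, as in classical absolute discounting.

Finally, the source that defeats every sequential estimator looks innocuous. All of its eigenvalues are close to $1/d$, and the estimator may be told their values. The difficulty is that, until about $d^2$ copies have arrived, large groups of copies are worth much more than the sum of their parts. Extracting nearly all of the available information now forfeits a fixed fraction of what would be available later.

We have not determined the limiting value of $\sup_dA(n,d)$, and the exponents in (1) do not match when $\alpha<1$. It also remains open whether, for $d\asymp\sqrt n$, one estimator can match the best *sequential* estimator that knows the spectrum. In all other regimes, Theorem 5 shows that it can.
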